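# UNMIXING NONLINEAR CAUSAL DYNAMICS: MINIMAX RATES FROM AGGREGATES AND SPARSE SNAPSHOTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that independent causal mechanisms act on the same $d$ variables, that their sum is recorded for $T$ steps, and that their individual states are measured only occasionally. We determine how accurately a nonlinear mechanism can be learned from such data, for fixed dimension and lag order. The mechanism has additive noise of known shape. Its structural functions are a stable linear map plus $\beta$-Hölder terms that involve at most $s$ variables each and saturate outside a box. The other mechanisms need only satisfy moment and weak-dependence bounds.

Let $m$ be the smallest number of times that a set of interacting lags is measured jointly. We give an estimator with squared error $O(m^{-2\beta/(2\beta+s)})$ for every measurement schedule. If different lags contribute additively, $m$ is essentially the number of measurements, so **isolated snapshots attain the rate of a fully observed trajectory**. Given a causal order and a polytope of stable linear parts, the estimator is computed by an iteration that converges geometrically, up to statistical error, from every starting point. Neither input is needed on compact families that are identifiable from complete data and have edge strengths bounded below. There we also recover the graph.

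When $d>s$, the noise density is analytic on an interval, and the other mechanisms are Gaussian white noise, we prove a lower bound for every schedule. It matches the upper bound up to a constant if $m$ is at least a fixed power of $T$, and up to a power of $\log T$ otherwise.

## 1 INTRODUCTION

Many sensors record the combined activity of several systems. Measuring one system separately is expensive, so a typical data set has a long aggregate record and a few snapshots of its components. Anonymous (2027) formulated causal discovery in this setting and proposed UCD, a particle method for linear mechanisms. That work gives a conditional identifiability argument and experimental evidence that snapshots are important. It gives no error bound and leaves nonlinear mechanisms open.

The practical question is how many snapshots are needed and when to take them. The two obvious approaches give discouraging answers. Regression on latent states needs $L+1$ consecutive snapshots for a mechanism with $L$ lags, and a sparse schedule may contain no such run. Alternatively, one can treat the aggregate as a noisy version of the missing states. This is a deconvolution problem, and nonparametric rates under Gaussian contamination are logarithmic even when the contamination law is known (Fan & Truong, 1993).

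We show that both costs can be avoided. A snapshot and the surrounding aggregate let us estimate the expectation of any function of the measured state multiplied by a *polynomial* in the unmeasured states. We therefore replace the structural residual by a polynomial, both in the data and in simulations from the current model. The two approximation errors cancel to the extent that the current model is correct. As a result, a polynomial of **fixed degree** suffices at every sample size, and the instability of deconvolution does not arise.

For the model of Section 3, our contributions are the following.

(i) We attain the nonparametric regression rate in the number $m$ of joint measurements of interacting lags, without knowing the other mechanisms. Given a causal order and a stable polytope, the algorithm converges globally (Theorem 5.1).

(ii) We prove a lower bound for every schedule under a Gaussian background, with $d>s$ and locally analytic noise. In that setting, further aggregate data and further snapshots that do not increase $m$ can improve the rate by at most a power of $\log T$ (Theorem 5.2).

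(iii) In the same setting, suppose that each time is measured with probability $p$ and that the largest interaction involves $r$ lags. The threshold for polynomial accuracy is then $p=T^{-1/r}$, whatever the value of $L$ (Corollary 5.3).

(iv) Without knowing the order, we recover instantaneous and lagged graphs on every compact family that is identifiable from complete data and has edge strengths bounded below (Theorem 5.4).

## 2 RELATED WORKS

**Causal Discovery from Incomplete Time Series** With complete data, graphs are identifiable for linear non-Gaussian models and for restricted nonlinear models (Hyvärinen et al., 2010; Peters et al., 2013). Additive nonlinear time-series models were studied by Chu & Glymour (2008). Linear autoregressions have been treated with hidden components, mixed frequencies and irregular sampling (Geiger et al., 2015; Tank et al., 2019; Xu et al., 2026). Mixture and regime models have one active mechanism per observation (Varambally et al., 2024; Rahmani & Frossard, 2025). Our observation model is that of Anonymous (2027), for which we know of no earlier rate.

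**Regression with Measurement Error** The rate $m^{-2\beta/(2\beta+s)}$ is classical for fully observed interaction models (Stone, 1994). With contaminated covariates, rates depend on the smoothness of the error law (Fan & Truong, 1993; Han & Park, 2018; Zhao et al., 2026). Validation methods measure the whole covariate vector on a subsample (Carroll & Wand, 1991), whereas our schedules may never reveal it. Our moment recursion adapts ideas of Kotlarski (1967) and Hausman et al. (1991). Evdokimov & Zeleneev (2025) use finite-order corrections when the measurement error is moderately small. Here it need not be small.

**Simulation-Based Estimation** Simulated moments go back to McFadden (1989) and Duffie & Singleton (1993), and Newey (2001) applies them to measurement error. Juditsky & Nemirovski (2019) use monotone operators to avoid nonconvex fitting. Absorbing a truncation error into a stability estimate is familiar in inverse problems (Alberti & Santacesaria, 2022). Our new step is to show that fixed-degree snapshot moments give a strongly monotone equation on a whole nonparametric class of latent dynamics. The lower bound combines Assouad's lemma with moment matching (Tsybakov, 2009; Lepski et al., 1999).

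## 3 PRELIMINARIES

The aggregate is $x_t=\sum_{k=1}^K z_{k,t}\in\mathbb R^d$. We estimate one mechanism at a time, write $z_t$ for its state, and call $w_t=x_t-z_t$ the *background*. For $L\ge1$, the window $Z_t=(z_t,\dots,z_{t-L})$ lies in $\mathbb R^N$, where $N=d(L+1)$. The windows $X_t$ and $W_t$ are defined in the same way.

A coordinate $u=(i,\ell)$ specifies a variable and a lag. We write $|y|$ for the $\ell^1$ norm, $\|\cdot\|_2$ for the Euclidean norm, and $[y]$ for coordinatewise clipping to $[-R,R]$.

Fix a family $\mathcal J$ of nonempty *lag patterns* $J\subseteq\{0,\dots,L\}$ that cover all lags and satisfy $|J|\le s$. A set $S$ of coordinates is *allowed* if $|S|\le s$ and its lags lie in one pattern. The *lag-additive* case is $\mathcal J=\{\{0\},\dots,\{L\}\}$. It still permits interactions between variables at the same lag.

**Definition 3.1 (Nonlinear temporal mechanism).** Fix a causal order $\sigma$. A mechanism $\theta=(F,v)$ is the stationary Markov process

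$$z_t^j=F_j(Z_t)+\sqrt{v_j}\,\eta_t^j,\qquad F_j(y)=\sum_u A_{ju}y_u+\sum_{S\text{ allowed}}g_{j,S}([y_S]). \tag{1}$$

The terms of $F_j$ involve $(i,0)$ only if $i$ precedes $j$ in $\sigma$. The class $\Theta$ is defined by three conditions.

* Each $g_{j,S}$ has $\beta$-Hölder norm at most $B$, where $\beta>0$, and $0<v_-\le v_j\le v_+$.
* The array $A$ lies in a compact convex polytope $\mathcal A$ compatible with $\sigma$. For each member of $\mathcal A$, the linear part of (1) has a companion matrix of spectral radius less than one.
* The $\eta_t^j$ are i.i.d. with mean zero, variance one and known density $\nu$. The density is positive and satisfies $\nu(x)\le Ce^{-c|x|}$. Its square root is locally absolutely continuous, and $(1+|x|)(\sqrt\nu)'\in L^2$.

Laplace and Gaussian noise both qualify. Taking $B=0$ gives linear mechanisms as in Anonymous (2027).

**Definition 3.2 (Regular background).** The background is stationary and independent of $z$. For every monomial $W_t^\gamma$ there is a known bound $\Lambda_\gamma$ such that, for all finite $\mathcal T\subset\mathbb Z$,

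$$\mathbb E(W_0^\gamma)^2\le\Lambda_\gamma,\qquad \operatorname{Var}\sum_{t\in\mathcal T}W_t^\gamma\le\Lambda_\gamma|\mathcal T|.$$

Its law is otherwise unknown. Any finite sum of independent mechanisms of the form (1) is regular (Appendix A.3).

**Definition 3.3 (Schedule and coverage).** We observe $x_{1:T}$ and the mechanism states at times in a fixed set $\mathcal O\subseteq\{1,\dots,T\}$. Put

$$\mathcal T_J=\{t\in\{L+1,\dots,T\}:t-\ell\in\mathcal O\text{ for all }\ell\in J\},\qquad m=\min_{J\in\mathcal J}|\mathcal T_J|.$$

In the lag-additive case $|\mathcal O|-L\le m\le|\mathcal O|$, however far apart the snapshots are.

**Loss and Constants** Let $\|\psi\|$ be the $L^2$ norm under the uniform law on $Q=[-R-1,R+1]^N$. Our loss is

$$\|\theta-\theta'\|^2=\sum_j\|F_j-F_j'\|^2+\|v-v'\|_2^2 .$$

By Lemma A.2(a), the first term is equivalent to the excess prediction error under the stationary law. We write $\mathbb E_\theta$ for expectation over a stationary window. The constants $c,C$ depend only on the quantities fixed in this section, including finitely many $\Lambda_\gamma$. They never depend on $T$, $\mathcal O$ or the resolution $D$ below.

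## 4 METHOD

The method estimates one table of latent moments from the data. It then alternates between simulating the current model and correcting it.

### 4.1 SPLINE DYNAMICS

Divide $[-R,R]$ into $D$ equal cells. Consider the univariate space spanned by the identity function and by the splines of degree $\lceil\beta\rceil$ composed with clipping. Choose a basis that contains the constant $1$ and is orthonormal under the uniform law on $[-R-1,R+1]$.

Let $(\phi_\alpha)$ be the tensor products of basis functions whose nonconstant factors lie in an allowed set, with $\phi_0=1$. They are orthonormal, and their span $\mathcal V$ has dimension at most $CD^s$.

Put $\beta_0=\min(\beta,1)$. Let $\Theta_D$ consist of the mechanisms (1) with the same constraints on $\sigma,A,v$, in which each $g_{j,S}$ is a tensor spline whose B-spline coefficients satisfy

$$|c_i|\le B_1,\qquad |c_i-c_{i'}|\le B_1(|i-i'|/D)^{\beta_0}. \tag{2}$$

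The constant $B_1$ is fixed in Lemma A.1. The set $\Theta_D$ is a convex polytope in $\mathcal V^d\times\mathbb R^d$. Let $\Pi_D$ be the projection onto it.

### 4.2 POLYNOMIAL RESIDUALS

The residual of node $j$ is $e_j^\theta(y)=y_{(j,0)}-F_j(y)$. Lemma A.3 constructs polynomials $q_j^\theta$ of degree at most $n$, with bounded coefficients, such that

$$|e_j^\theta(y)-q_j^\theta(y)|\le\varepsilon e^{a|y|/2}\qquad(y\in\mathbb R^N). \tag{3}$$

The constants $a$ and $\varepsilon$ are fixed in Lemma A.2 and Proposition A.5. The degree $n$ does not depend on $m$ or $D$.

### 4.3 MOMENTS UNDER ADDITIVE OBSERVATIONS

Define the table

$$M(\theta)_{\alpha,\gamma}=\mathbb E_\theta[\phi_\alpha(Z)Z^\gamma],\qquad |\gamma|\le2n.$$

Write $\mu_\gamma=\mathbb EZ^\gamma$ and $\omega_\gamma=\mathbb EW^\gamma$, and let $1_u$ be the unit multi-index at $u$. Since $X=Z+W$ with independent summands,

$$\mathbb E[Z_uX^\gamma]=\sum_{\gamma'\le\gamma}\binom\gamma{\gamma'}\mu_{\gamma'+1_u}\omega_{\gamma-\gamma'},\qquad \mathbb EX^\gamma=\sum_{\gamma'\le\gamma}\binom\gamma{\gamma'}\mu_{\gamma'}\omega_{\gamma-\gamma'}, \tag{4}$$

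$$\mathbb E[\phi_\alpha(Z)X^\gamma]=\sum_{\gamma'\le\gamma}\binom\gamma{\gamma'}M(\theta)_{\alpha,\gamma'}\,\omega_{\gamma-\gamma'}. \tag{5}$$

Each left side involves latent states from at most one pattern $J$. We estimate it by averaging over $\mathcal T_J$. The averages for (4) are clipped to fixed intervals known to contain their expectations.

If $\mu$ and $\omega$ are known through some degree, the first identity in (4) gives $\mu$ in the next degree, and the second then gives $\omega$. With $\omega$ known, (5) is a triangular system with unit diagonal. Solving these equations with the empirical averages defines $\widehat M$.

### 4.4 ALTERNATING SIMULATION AND CORRECTION

For a table $M$ and a polynomial $q=\sum_\gamma q_\gamma y^\gamma$, put $M[\alpha,q]=\sum_\gamma q_\gamma M_{\alpha,\gamma}$. Define

$$G(\theta,M)=\left(\Big(\sum_\alpha M[\alpha,q_j^\theta]\,\phi_\alpha\Big)_{j\le d},\ \Big(\frac{M[0,(q_j^\theta)^2]}{2v_+}\Big)_{j\le d}\right)\in\mathcal V^d\times\mathbb R^d.$$

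Start from any $\theta_0\in\Theta_D$. At step $i$, simulate $m$ independent trajectories of $\theta_i$ from the zero history, each of length $L+1+\lceil C\log m\rceil$. Average over their final windows to obtain an estimate $\widetilde M_i$ of $M(\theta_i)$. With a fixed step size $\tau$, set

$$\theta_{i+1}=\Pi_D\big(\theta_i+\tau\,G(\theta_i,\widehat M-\widetilde M_i)\big). \tag{6}$$

Each step requires these simulations and one convex quadratic program in $O(D^s)$ variables. No latent trajectory is inferred from the data.

## 5 RESULTS

### 5.1 MINIMAX RATES

**Theorem 5.1 (Rate and global convergence).** Let $m\ge1$ and $D=\lceil m^{1/(2\beta+s)}\rceil$. There are constants $n$, $\tau>0$, $\kappa<1$ and $C$, independent of $T$ and $\mathcal O$, such that the following holds. For every true mechanism $\theta^*\in\Theta$, every background satisfying Definition 3.2, and every $\theta_0\in\Theta_D$,

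$$\big(\mathbb E\|\theta_i-\theta^*\|^2\big)^{1/2}\le C\big(\kappa^i+m^{-\beta/(2\beta+s)}\big).$$

For linear mechanisms ($B=0$), taking $D=1$ replaces the last term by $m^{-1/2}$.

Thus $O(\log m)$ steps reach the statistical error. Only the target mechanism has to be measured.

**Theorem 5.2 (Lower bound for every schedule).** Assume that $d>s$, $B>0$, $0\in\mathcal A$ and $v_-\le1\le v_+$, and that $\nu$ is real-analytic on some open subinterval of $[-R,R]$. Let the other $K-1\ge1$ mechanisms be known to be standard Gaussian white noise. For every $T$ and $\mathcal O$,

$$\inf_{\widehat\theta}\sup_{\theta^*\in\Theta}\mathbb E\|\widehat\theta-\theta^*\|^2\ \ge\ c\,(m+2)^{-\frac{2\beta}{2\beta+s}}\left(\frac{\log(m+2)}{\log(T+2)}\right)^{4\beta+s},$$

where $c>0$ may also depend on $K$.

Under these assumptions, the minimax risk has order $m^{-2\beta/(2\beta+s)}$ whenever $m\ge T^\delta$ for a fixed $\delta>0$. This includes complete observation. For lag-additive mechanisms, $m$ isolated snapshots together with the aggregate are therefore worth $m$ fully observed steps, up to a constant factor.

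**Both sources of data are needed.** With no snapshots, Theorem 5.2 permits only logarithmic accuracy. With no aggregate, isolated snapshots need not identify the graph at all. For example, take Gaussian noise, $z_t^1=\eta_t^1$, and $z_t^2=bz_{t-1}^1+\sqrt{1-b^2}\,\eta_t^2$. Nonconsecutive snapshots are then i.i.d. standard Gaussian for every $|b|<1$.

**Corollary 5.3 (Measurement threshold).** Let $T\ge2L$, and measure each time with probability $p$, independently of everything else. Put $r=\max_{J\in\mathcal J}|J|$. The estimator has risk at most

$$C(1+Tp^r)^{-2\beta/(2\beta+s)}.$$

Under the assumptions of Theorem 5.2, this is optimal up to a constant depending on $\delta$ when $Tp^r\ge T^\delta$. Under the same assumptions, if $Tp^r\le1$, every estimator has worst-case risk at least $c(\log(T+2))^{-(4\beta+s)}$.

For comparison, the expected number of completely measured windows is about $Tp^{L+1}$.

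### 5.2 GRAPH RECOVERY WITHOUT A KNOWN ORDER

The graph has an edge $u\to j$ when $F_j$ depends on $y_u$. The *strength* of the edge is $\|F_j-\mathsf E_uF_j\|$, where $\mathsf E_u$ averages over coordinate $u$ in $Q$.

**Theorem 5.4 (Graph recovery).** Let $\Theta_0$ be a $\|\cdot\|$-compact family of mechanisms (1) with common $\mathcal J,s,\beta,B,R,v_\pm,\nu$, but with arbitrary causal orders and arbitrary stable linear parts. Suppose that distinct members have distinct window laws and that every edge has strength at least $\tau_0>0$.

For every schedule with $m\ge1$ and every regular background, there are estimators of the mechanism and its graph such that, uniformly over $\theta^*\in\Theta_0$,

$$\mathbb E\|\widehat\theta-\theta^*\|^2+\mathbb P(\text{the estimated graph is wrong})\le Cm^{-2\beta/(2\beta+s)}.$$

The estimators and $C$ depend on $\Theta_0$, $\tau_0$ and the bounds $\Lambda_\gamma$.

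Distinctness of the window laws is necessary even with complete data. It holds automatically when there are no instantaneous edges. It also holds for linear mechanisms with non-Gaussian noise (Hyvärinen et al., 2010).

## 6 CONCLUSION

For the mechanisms studied here, it suffices to measure together those lags that interact nonlinearly. The aggregate supplies the remaining temporal information with no loss in rate. Under the Gaussian background of Theorem 5.2, such joint measurements are also necessary for polynomial accuracy. The same inequality that gives the statistical bound gives a globally convergent algorithm for a fixed order and stable polytope.

## A APPENDIX

### A.1 SPLINE APPROXIMATION

Let $\Theta^+$ be the class with the same constraints on $\sigma,A,v$ as $\Theta$, but with $F_j(y)=\sum_uA_{ju}y_u+g_j([y])$ for any $g_j$ that respects $\sigma$ and has $\beta_0$-Hölder norm at most $B^+$.

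**Lemma A.1.** There are $B_1$ and $B^+$ such that $\Theta\cup\Theta_D\subseteq\Theta^+$ for all $D$, and every $\theta^*\in\Theta$ is within $CBD^{-\beta}$ of some $\theta^\circ\in\Theta_D$.

*Proof.* We use standard tensor spline quasi-interpolation (Schumaker, 2007, Chapters 6 and 12). Its coefficient functionals are uniformly bounded in the supremum norm and use values within distance $C/D$ of the corresponding knot. It reproduces polynomials of degree $\lceil\beta\rceil$.

By Taylor's theorem, it approximates $g_{j,S}$ uniformly within $CBD^{-\beta}$. Each coefficient is within $CBD^{-\beta_0}$ of a nearby value of $g_{j,S}$, so (2) holds with $B_1=CB$.

Now take any spline satisfying (2). Its value at a point is a convex combination of nearby coefficients. This gives boundedness, and the Hölder inequality at distances at least $1/D$. The B-spline derivative formula gives the Lipschitz constant $CB_1D^{1-\beta_0}$, which handles smaller distances. $\square$

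### A.2 STABILITY OF THE TEMPORAL DYNAMICS

Call a continuous function on $\mathbb R^N$ *tame* if, in each coordinate separately, it is affine on $(-\infty,-R]$ and on $[R,\infty)$. All elements of $\mathcal V$ and all structural functions in $\Theta^+$ are tame. For tame $\psi$ and $a>0$,

$$\int\psi(y)^2e^{-2a|y|}\,dy\le C_a\|\psi\|^2. \tag{7}$$

In one dimension, this follows from the equivalence of norms on affine functions. Applying that bound one coordinate at a time gives (7).

**Lemma A.2.** Every $\theta\in\Theta^+$ has a unique stationary law. There are $a>0$, $\rho<1$ and $c,C>0$ such that the following statements hold for all $\theta,\theta'\in\Theta^+$, all tame $\psi$, and all measurable $\zeta$ with $|\zeta(y)|\le e^{a|y|}$.

(a) $\mathbb E_\theta\psi^2\ge c\|\psi\|^2$ and $\mathbb E_\theta(\psi\zeta)^2\le C\|\psi\|^2$.

(b) $|(\mathbb E_\theta-\mathbb E_{\theta'})[\psi\zeta]|\le C\|\psi\|\,\|\theta-\theta'\|$.

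(c) $|\operatorname{Cov}_\theta((\psi\zeta)(Z_0),(\psi\zeta)(Z_t))|\le C\rho^{|t|}\|\psi\|^2$.

(d) If the chain starts from the zero history and $t>L$, then $(\psi\zeta)(Z_t)$ has second moment at most $C\|\psi\|^2$. Its mean is within $C\rho^t\|\psi\|$ of $\mathbb E_\theta[\psi\zeta]$.

*Proof.* **Ergodicity.** Let $H_t=(z_t,\dots,z_{t-L+1})$, and let $P$ be its transition kernel. Solving the linear instantaneous part of (1) gives $H_t=\mathbf CH_{t-1}+\xi_t$, where $\mathbf C$ is the companion matrix and $|\xi_t|\le C(1+|\eta_t|)$. Since $\mathcal A$ is compact, $\|\mathbf C^t\|\le C\rho_0^t$ uniformly, for some $\rho_0<1$. Hence, for some $C_0\ge1$,

$$|H_t|\le C_0\rho_0^t|H_0|+C_0\sum_{i=1}^t\rho_0^{t-i}(1+|\eta_i|).$$

Choose $b_0>0$ so that $\nu(x)\le Ce^{-b_0|x|}$ and $\mathbb Ee^{b_0C_0|\eta_1|}<\infty$. Independence and Jensen's inequality give

$$\mathbb E[e^{b|H_t|}\mid H_0=h]\le C\exp(C_0\rho_0^t\,b|h|)\qquad(0<b\le b_0). \tag{8}$$

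We use Harris' theorem in the following form (Hairer & Mattingly, 2011, Theorems 1.2 and 1.3). Suppose that a kernel $\bar P$ satisfies $\bar PV\le V/2+C'$ for some $V\ge1$. Suppose also that, on $\{V\le5C'\}$, it dominates a fixed positive multiple of one probability measure. Then it has a unique invariant law, under which $V$ has mean at most $2C'$. Its powers shrink signed measures of total mass zero geometrically in the $V$-weighted variation norm. The constants depend only on $C'$ and that multiple.

Take $V(h)=e^{b|h|}$ and $\bar P=P^{t_0}$, where $t_0\ge L$ and $C_0\rho_0^{t_0}\le1/2$. By (8), $\bar PV\le CV^{1/2}\le V/2+C'$. Starting from a bounded set, the density of $(z_1,\dots,z_{t_0})$ is uniformly bounded below on the unit cube, which gives the minorization.

The unique invariant law $\pi$ of $\bar P$ is also the unique invariant law of $P$. Write $\|\xi\|_b=\int e^{b|h|}\,d|\xi|$. Then $\|\pi\|_{b_0}\le C$. Using (8) for the first $t\bmod t_0$ steps, we obtain for each fixed $b\le b_0$

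$$\|\xi P^t\|_b\le C\rho^t\|\xi\|_{C_0b}\qquad\text{if }\xi\text{ has total mass zero}. \tag{9}$$

**Densities.** For $t>L$, let $f_t^\theta(h,y)$ be the density of $Z_t$ given $H_0=h$. Let $f^\theta$ be the stationary window density.

The density $f_{L+1}^\theta$ is a product of scaled noise densities. The noise values that it involves satisfy $|y|\le C_1(1+|h|+\sum_{t=1}^{L+1}|\eta_t|)$ for some $C_1\ge1$. Therefore

$$f_{L+1}^\theta(h,y)\le C\exp(b|h|-b|y|/C_1)\qquad(0<b\le b_0). \tag{10}$$

Taking $b=b_0$ and integrating against $\pi$ gives $f^\theta(y)\le Ce^{-b_0|y|/C_1}$. Also $f^\theta\ge c$ on $Q$, because $\pi$ gives mass at least $1/2$ to a fixed ball.

From now on fix $b=b_0/(2C_0^2C_1)$ and $a=b/(4C_1)$. Then $f^\theta\le Ce^{-4a|y|}$, and (7) gives (a). Applying (9) to $\delta_h-\pi$ and then using (10) gives

$$|f_t^\theta(h,y)-f^\theta(y)|\le C\rho^te^{C_0b|h|-4a|y|}\qquad(t>L). \tag{11}$$

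With $h=0$, this proves (d).

Since $b_0/C_1-C_0b\ge4a$, (11) shows that the joint density of $(Z_0,Z_t)$ differs from the product of its marginals by at most $C\rho^te^{-4a|y|-4a|y'|}$. This proves (c) for $t>L$. For $0\le t\le L$, use (a) and Cauchy–Schwarz.

**Perturbation.** Let $\mathsf d=\|\theta-\theta'\|$, and let $P',\pi'$ correspond to $\theta'$. By the assumption on $\sqrt\nu$, the Hellinger distance between two shifted and scaled noise laws is Lipschitz in their means and variances.

Start from $H_0\sim\pi$ and generate the next $d(L+1)$ scalar values in temporal and causal order. Consider the hybrid laws that use $\theta$ for an initial segment of these values and $\theta'$ afterwards. Consecutive hybrids differ in one conditional density, whose inputs have their stationary law under $\theta$. By (a), their Hellinger distance is at most $C\mathsf d$. The two extreme hybrids are therefore also within $C\mathsf d$, as are all their marginals.

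Let $\tilde f=\int\pi(dh)f_{L+1}^{\theta'}(h,\cdot)$. Both $f^\theta$ and $\tilde f$ are at most $Ce^{-4a|y|}$, so

$$\int(f^\theta-\tilde f)^2e^{4a|y|}\le C\int\Big(\sqrt{f^\theta}-\sqrt{\tilde f}\Big)^2\le C\mathsf d^2.$$

Next put $\xi=\pi P-\pi P'$. Cauchy–Schwarz and the Hellinger bound give

$$\|\xi\|_{C_0b}\le C\mathsf d\,\big(\|\pi P\|_{2C_0b}+\|\pi P'\|_{2C_0b}\big)^{1/2}\le C\mathsf d.$$

The last step uses (8) and $2C_0^2b\le b_0$.

Telescoping gives $\pi-\pi'=\sum_{t\ge0}\xi (P')^t$, so $\|\pi-\pi'\|_b\le C\mathsf d$ by (9). Then (10) gives $|\tilde f-f^{\theta'}|\le C\mathsf d\,e^{-4a|y|}$. Combining the two estimates,

$$\int(f^\theta-f^{\theta'})^2e^{4a|y|}\le C\mathsf d^2.$$

Finally,

$$\int|\psi\zeta|\,|f^\theta-f^{\theta'}|\le\Big(\int\psi^2e^{-2a|y|}\Big)^{1/2}\Big(\int(f^\theta-f^{\theta'})^2e^{4a|y|}\Big)^{1/2},$$

and (7) proves (b). $\square$

Every fixed polynomial is bounded by a constant times $e^{a|y|}$. It can therefore serve as $\zeta$, at the cost of a constant.

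### A.3 POLYNOMIAL RESIDUALS AND MOMENT ESTIMATION

**Lemma A.3.** For each $\varepsilon\in(0,1]$ there is a degree $n$ such that (3) can be satisfied for all $\theta\in\Theta^+$, with uniformly bounded coefficients. The coefficients are affine functions of $A$ and of the values of $g_j$ on a fixed finite grid.

*Proof.* The functions $q(y)e^{-a|y|/2}$, with $q$ a polynomial, are dense in $C_0(\mathbb R^N)$. To see this classical fact, let a finite signed measure $\xi$ annihilate them. The Fourier transform of $e^{-a|y|/2}\xi$ is analytic near $\mathbb R^N$, and all its derivatives vanish at zero. Hence $\xi=0$, and the Hahn–Banach theorem gives density.

The functions $g_j$ are uniformly bounded and equicontinuous. On a sufficiently fine fixed grid, multilinear interpolation therefore approximates every $g_j([y])$ within $\varepsilon/2$. The interpolant is a combination of finitely many fixed bounded continuous functions, with the grid values as coefficients. Replace each of these functions by a sufficiently accurate polynomial in the weighted norm. The remaining terms of $e_j^\theta$ are already linear. $\square$

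**Lemma A.4.** For fixed $n$,

$$\mathbb E\|\widehat M-M(\theta^*)\|_2^2\le CD^s/m,\qquad \mathbb E\|\widetilde M_i-M(\theta_i)\|_2^2\le CD^s/m.$$

Every fixed moment $\mu_\gamma$ is estimated with mean squared error at most $C/m$.

*Proof.* For independent stationary sequences $(\xi_t)$ and $(\chi_t)$,

$$\operatorname{Var}\sum_{t\in\mathcal T}\xi_t\chi_t=\sum_{t,t'\in\mathcal T}\operatorname{Cov}(\xi_t,\xi_{t'})\,\mathbb E[\chi_t\chi_{t'}]+(\mathbb E\xi_0)^2\operatorname{Var}\sum_{t\in\mathcal T}\chi_t. \tag{12}$$

Expand $X^\gamma=(Z+W)^\gamma$, and apply (12) with $\xi_t=\phi_\alpha(Z_t)Z_t^{\gamma'}$ and $\chi_t=W_t^{\gamma-\gamma'}$. By Lemma A.2(a,c) and Definition 3.2, the variance is at most $C|\mathcal T|$, uniformly in $\alpha$. The same holds with $Z_u$ in place of $\phi_\alpha$. Thus every empirical left side in (4)–(5) has mean squared error at most $C/m$. Clipping does not increase this error.

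The recursion (4) expresses $\mu$ and $\omega$ as fixed polynomials in its left sides. These polynomials are Lipschitz on the clipping box. Hence $\widehat\mu$ and $\widehat\omega$ are bounded and have mean squared error at most $C/m$.

Write row $\alpha$ of (5) as $O_\alpha=\mathbf T(\omega)M_\alpha$. The matrix $\mathbf T(\omega)$ is unit triangular, so its inverse is polynomial in $\omega$. Also $\|O_\alpha\|_2\le C$ by Lemma A.2(a). Therefore

$$\|\widehat M_\alpha-M_\alpha\|_2\le C\|\widehat O_\alpha-O_\alpha\|_2+C\|\widehat\omega-\omega\|_2.$$

Squaring and summing over the at most $CD^s$ rows proves the first bound.

Conditionally on $\theta_i$, Lemma A.2(d) shows that each simulated entry has variance and squared bias at most $C/m$, provided the constant in the trajectory length is large enough. This proves the second bound. $\square$

Identity (12) also justifies the claim after Definition 3.2. A monomial in a sum of independent mechanisms is a finite sum of products of their individual monomials. Apply (12) and Lemma A.2(a,c) one factor at a time, and then use the triangle inequality in $L^2$.

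### A.4 STRONG MONOTONICITY AND THE UPPER BOUND

**Proposition A.5.** One can fix $\varepsilon$, and hence $n$, so that there are constants $c_*,C_*>0$ with the following property. For all $D$ and all $\theta,\theta'\in\Theta_D$, the vector $G_0=G(\theta',M(\theta)-M(\theta'))$ satisfies

$$\langle G_0,\theta-\theta'\rangle\ge c_*\|\theta-\theta'\|^2,\qquad\|G_0\|\le C_*\|\theta-\theta'\|.$$

*Proof.* Put $\Delta_j=F_j-F_j'$, $e_j=e_j^{\theta'}$ and $q_j=q_j^{\theta'}$. Since $\Delta_j\in\mathcal V$,

$$\langle G_0,\theta-\theta'\rangle=\sum_j(\mathbb E_\theta-\mathbb E_{\theta'})\Big[\Delta_jq_j+\frac{v_j-v_j'}{2v_+}q_j^2\Big]. \tag{13}$$

We first evaluate the right side with $e_j$ in place of $q_j$. Under $\theta$ we have $e_j=\Delta_j+\sqrt{v_j}\,\eta^j$, and under $\theta'$ we have $e_j=\sqrt{v_j'}\,\eta^j$. The models share a causal order, so $\eta^j$ is independent of $\Delta_j(Z)$ under each of them. Hence

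$$(\mathbb E_\theta-\mathbb E_{\theta'})[\Delta_je_j]=\mathbb E_\theta\Delta_j^2,\qquad(\mathbb E_\theta-\mathbb E_{\theta'})[e_j^2]=\mathbb E_\theta\Delta_j^2+v_j-v_j'.$$

Since $|v_j-v_j'|\le v_+$, Lemma A.2(a) shows that the resulting value is at least

$$\frac12\sum_j\mathbb E_\theta\Delta_j^2+\frac{\|v-v'\|_2^2}{2v_+}\ge c_2\|\theta-\theta'\|^2.$$

We now restore the polynomials. By (3) and $|e_j(y)|\le C(1+|y|)$,

$$|q_j-e_j|\le\varepsilon e^{a|y|},\qquad|q_j^2-e_j^2|\le C\varepsilon e^{a|y|}.$$

Apply Lemma A.2(b) to the first difference with $\psi=\Delta_j$, and to the second with the constant $\psi=v_j-v_j'$. The total change in (13) is at most $C_2\varepsilon\|\theta-\theta'\|^2$.

Neither $c_2$ nor $C_2$ depends on $\varepsilon$, $n$ or $D$. Choosing $\varepsilon=\min\{1,c_2/(2C_2)\}$ gives the first inequality with $c_*=c_2/2$.

The degree $n$ is now fixed. The Euclidean norm of column $\gamma$ of $M(\theta)-M(\theta')$ is

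$$\sup_{\psi\in\mathcal V,\ \|\psi\|=1}|(\mathbb E_\theta-\mathbb E_{\theta'})[\psi(Z)Z^\gamma]|.$$

Lemma A.2(b) therefore gives

$$\|M(\theta)-M(\theta')\|_2\le C\|\theta-\theta'\|\qquad(\theta,\theta'\in\Theta^+). \tag{14}$$

The polynomials have bounded coefficients and the $\phi_\alpha$ are orthonormal, so $\|G(\theta',M)\|\le C\|M\|_2$. Together with (14), this proves the second inequality. $\square$

*Proof of Theorem 5.1.* Take $\theta^\circ$ from Lemma A.1. Enlarge $C_*$ if necessary so that $C_*>c_*$. Set $\tau=c_*/C_*^2$ and $\kappa=(1-c_*^2/C_*^2)^{1/2}$. Expanding the square and using Proposition A.5 gives

$$\|\theta_i+\tau G(\theta_i,M(\theta^\circ)-M(\theta_i))-\theta^\circ\|\le\kappa\|\theta_i-\theta^\circ\|.$$

The projection $\Pi_D$ is nonexpansive and fixes $\theta^\circ$, and $G$ is linear in its second argument. Thus

$$\|\theta_{i+1}-\theta^\circ\|\le\kappa\|\theta_i-\theta^\circ\|+C\|\widehat M-M(\theta^\circ)\|_2+C\|\widetilde M_i-M(\theta_i)\|_2.$$

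By (14), $\|M(\theta^*)-M(\theta^\circ)\|_2\le CBD^{-\beta}$. Take $L^2$ norms, apply Lemma A.4, and sum the geometric series. Since $\Theta^+$ is bounded,

$$\big(\mathbb E\|\theta_i-\theta^*\|^2\big)^{1/2}\le C\big(\kappa^i+\sqrt{D^s/m}+BD^{-\beta}\big).$$

The stated choices of $D$ finish the proof. $\square$

### A.5 THE LOWER BOUND

We need perturbations whose signs are almost invisible when one parent is unmeasured. The aggregate record may be very long, so cancellation to first order in the amplitude is insufficient. The next lemma gives cancellation to all orders.

**Lemma A.6.** For $k\ge1$, put $\lambda=1/(40k^2)$. There is a function $\Psi$, supported in $(0,1)$, that is a signed sum of $2k$ disjoint translates of a fixed smooth bump rescaled by $\lambda$. It satisfies $\int\Psi^2\asymp1/k$ and

$$\int_0^1\Phi(\Psi(y))\,q(y)\,dy=0$$

for every continuous odd $\Phi$ and every polynomial $q$ of degree less than $k$.

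*Proof.* Let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$. The polynomials $\mathsf T_k-\frac12$ and $\mathsf T_k+\frac12$ differ only in their constant terms. By Newton's identities, their roots have equal power sums in every degree below $k$.

Together, these roots are the points $\cos(j\pi/(3k))$ with $0<j<3k$ and $3\nmid j$. Their separation is at least $2\sin^2(\pi/(6k))\ge2/(9k^2)$. Map $[-1,1]$ affinely onto $[1/4,3/4]$, and call the two sets of images $(\zeta_i^+)$ and $(\zeta_i^-)$. Their separation is at least $1/(18k^2)>2\lambda$.

Fix a nonzero smooth $\chi$ supported in $[-1,1]$, with $0\le\chi\le1$, and put

$$\Psi(y)=\sum_{i=1}^k\Big[\chi\Big(\frac{y-\zeta_i^+}\lambda\Big)-\chi\Big(\frac{y-\zeta_i^-}\lambda\Big)\Big].$$

Then $\int\Psi^2=2k\lambda\int\chi^2$. Because the supports are disjoint and $\Phi$ is odd, the integral in the statement equals

$$\int\Phi(\chi(y/\lambda))\sum_i\big[q(y+\zeta_i^+)-q(y+\zeta_i^-)\big]\,dy.$$

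The sum vanishes identically. $\square$

*Proof of Theorem 5.2.* Choose $J$ with $|\mathcal T_J|\le m$. We use only this inequality and $m\le T$.

**Hypotheses.** Number the variables in causal order. Choose lags $\ell_1,\dots,\ell_s$ whose set of values is $J$. Let $I\subset[-R,R]$ be a compact interval of positive length, with $\nu$ analytic near $I$.

Divide $I$ into equal cells of width $h\le1$. For each resulting cube in $I^s$, with lower corner $o$, choose a sign $\xi_o$. Define

$$g_\xi(y)=c_3(h\lambda)^\beta\sum_o\xi_o\prod_{i=1}^s\Psi\Big(\frac{y_i-o_i}h\Big).$$

This is a sum of disjoint bumps of scale $h\lambda$ and height at most $c_3(h\lambda)^\beta$. Its Hölder norm is at most $B$ when $c_3$ is a sufficiently small constant. Consider the mechanisms

$$z_t^i=\eta_t^i\quad(i<d),\qquad z_t^d=g_\xi(z_{t-\ell_1}^1,\dots,z_{t-\ell_s}^s)+\eta_t^d.$$

They all belong to $\Theta$.

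**A more informative experiment.** The groups $(z_{t-\ell_1}^1,\dots,z_{t-\ell_s}^s,z_t^d)$ are independent over $t$. Reveal the whole group when $1\le t\le L$ or $t\in\mathcal T_J$.

For each other $t\in\{1,\dots,T\}$, choose $i$ with $t-\ell_i\notin\mathcal O$. Reveal that group with $z_{t-\ell_i}^i$ replaced by $x_{t-\ell_i}^i$.

The actual data are a function of these independent groups and of further independent variables whose law does not depend on $\xi$. It suffices to bound the total variation distance between the laws of the groups when one sign $\xi_o$ is flipped.

**Complete groups.** One complete group contributes squared Hellinger distance at most $Cc_3^2h^{2\beta+s}$. There are at most $m+L$ such groups. Their joint total variation distance is therefore at most

$$Cc_3\big((m+L)h^{2\beta+s}\big)^{1/2}. \tag{15}$$

**Incomplete groups.** Let $y$ be the hidden parent, $x$ its aggregate value, and $y'$ the child. Let $\varphi$ be the $\mathcal N(0,K-1)$ density. Condition on the other parents. The difference between the two densities of $(x,y')$ is

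$$\int_{o_i}^{o_i+h}\nu(y)\varphi(x-y)\Big[\nu\Big(y'-b\,\Psi\big(\tfrac{y-o_i}h\big)\Big)-\nu\Big(y'+b\,\Psi\big(\tfrac{y-o_i}h\big)\Big)\Big]dy,$$

where the number $b$ depends only on the other parents.

The bracket is an odd function of $\Psi$. By Lemma A.6, we may subtract from $y\mapsto\nu(y)\varphi(x-y)$ its Taylor polynomial of degree $k-1$ at $o_i$.

This function extends to a fixed complex neighborhood of $I$, where its modulus is bounded by an integrable function $E(x)$. Cauchy's estimates bound the Taylor remainder by $E(x)(C_3h)^k$, for a constant $C_3\ge1$. The absolute value of the bracket has integral at most $2$ in $y'$. Hence all incomplete groups together contribute total variation at most

$$CT(C_3h)^k. \tag{16}$$

**Choice of parameters.** Choose $h\asymp(m+2)^{-1/(2\beta+s)}$ so that $C_3h\le(m+2)^{-1/(2\beta+s)}$, and put

$$k=\Big\lceil C_4\frac{\log(T+2)}{\log(m+2)}\Big\rceil.$$

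For large $C_4$ and small $c_3$, both (15) and (16) are at most $1/4$.

Assouad's lemma (Tsybakov, 2009, Theorem 2.12) says that if neighboring sign vectors give laws within total variation $1/2$, then every estimator misidentifies at least a quarter of the signs on average under the uniform prior.

Decode each sign from $\widehat F_d$ by least squares on its cube. Each wrong sign costs at least $c(h\lambda)^{2\beta}h^sk^{-s}$ in squared loss, and the number of cubes has order $h^{-s}$. The average risk is therefore at least

$$c(h\lambda)^{2\beta}k^{-s}\ge c'h^{2\beta}k^{-(4\beta+s)},$$

which is the claimed bound. $\square$

### A.6 RANDOM SCHEDULES AND UNKNOWN ORDERS

*Proof of Corollary 5.3.* The count $|\mathcal T_J|$ has mean $(T-L)p^{|J|}\ge Tp^r/2$. Its indicator variables are independent at distances greater than $L$, so its variance is at most $2L+1$ times its mean. Chebyshev's inequality and a union bound give

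$$\mathbb P(m<Tp^r/4)\le C/(Tp^r).$$

The loss is bounded, so Theorem 5.1 gives the upper bound. When $m=0$, the estimator returns any member of $\Theta$.

For the lower bound, fix $J$ with $|J|=r$ and put $\bar m=\min(T,2Tp^r)$. By Markov's inequality, $|\mathcal T_J|\le\bar m$ with probability at least $1/2$. Use the hypotheses of Appendix A.5 with $\bar m$ in place of $m$. They do not depend on the realized schedule, so the bound on the average risk can be integrated over this event. Both lower bounds follow. $\square$

*Proof of Theorem 5.4.* **A finite cover.** Edge strengths are continuous in $\theta$ and take values in $\{0\}\cup[\tau_0,\infty)$. Hence the graph is locally constant on $\Theta_0$. The coefficient $A_{ju}$ is also continuous, since it is the slope of $F_j$ in $y_u$ on $[R,R+1]$.

Around each $\theta$, we can therefore choose one valid causal order and a small cube of stable linear parts compatible with that order. In each $g_{j,S}$, set the nonparent coordinates to zero and merge terms with the same arguments. This leaves $F_j$ unchanged and increases $B$ by a factor of at most $2^N$.

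Thus $\Theta_0$ has a finite relatively open cover, each of whose members lies in a class covered by Theorem 5.1. Choose $r_0>0$ so that every open ball of radius $r_0$ in $\Theta_0$ lies in one member.

**Selecting a class.** The moments $\mu_\gamma(\theta)$ are continuous by Lemma A.2(b). They determine the window law, since it has exponential tails, and hence they determine $\theta$.

The set of pairs in $\Theta_0$ at distance at least $r_0$ is compact. So there are a degree $n'$ and a number $c_4>0$ such that, for every such pair, the moment vectors through degree $n'$ are at least $c_4$ apart.

Fix a finite subset of $\Theta_0$ whose moment vectors form a $c_4/4$-net. Let $\tilde\theta$ be the member whose moments are closest to the estimates from (4). By Lemma A.4, the estimation error is less than $c_4/4$ with probability at least $1-C/m$. On that event the moment vectors of $\tilde\theta$ and $\theta^*$ are within $3c_4/4$, so $\|\tilde\theta-\theta^*\|<r_0$.

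Select a class containing the $r_0$-ball around $\tilde\theta$, and run (6) in that class.

**Error bound.** The risk is at most $C/m$ plus the sum of the risks over the finitely many classes that contain $\theta^*$. No sample splitting is needed for this bound. Theorem 5.1 now gives the stated rate.

Finally, keep the edges whose estimated strength exceeds $\tau_0/2$. Strength is $1$-Lipschitz, so the graph is correct whenever $\|\widehat\theta-\theta^*\|<\tau_0/2$. Markov's inequality finishes the proof. $\square$

### A.7 LIMITATIONS

The bounds concern fixed $d$ and $L$. The constants, the polynomial degree and the finite cover in Theorem 5.4 may be large, and we make no claim about high-dimensional or empirical performance. The tuning uses the bounds that define the class, including $\beta$.

The upper bound requires a known noise shape and nonlinear terms that saturate outside a fixed box. The lower bound uses a Gaussian background, and particular non-Gaussian backgrounds may permit faster rates. Schedules that depend on the observed values are not covered.
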